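\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{condition}{EC}
\newcommand{\MAX}{\mathrm{MAX}}

\title{Thresholds for the existence and uniqueness of parameter estimation in paired comparison models with rare decisive judgments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with Thurstone-type paired comparison models with three options, in which both the strengths and the tie parameter are estimated by maximum likelihood. We ask how many random comparisons of $n$ objects are needed for a unique estimate when a judgment is decisive only with a small probability $p$. The answer is a staircase. For equal strengths and $n^{-2/k}\ll p\ll n^{-2/(k+1)}$, $k=2,3,\dots$, there is a sharp threshold at
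\[
\frac{n}{\sqrt{8p}\,\cos\frac{\pi}{k+1}}
\]
comparisons. At the jumps of the staircase, and for $p\ll 1/n$, the threshold is not sharp. We also find the constants for unequal strengths of bounded range. They depend on the tail of the latent distribution: the staircase survives for the logistic distribution and disappears for the Gauss distribution. The usual sufficient conditions need order $n/p$ comparisons. Hence there is a wide range in which the estimate exists with probability tending to one, while these conditions detect it with probability tending to zero.
\end{abstract}

\section{Introduction}

Stochastic paired comparison models rate objects from the outcomes of comparisons between two of them. They go back to \citet{Th}, who used the Gauss distribution, and to \citet{BT}, whose model corresponds to the logistic distribution. The option ``equal'' was added by \citet{GD} and \citet{RK}, and in a different way by \citet{Da}. It brings an additional parameter, which has to be estimated together with the strengths. In some applications, for example correspondence chess or sensory tests of very similar products, ``equal'' is by far the most frequent outcome.

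The maximum likelihood estimate (MLE) does not exist for all data. For two options the exact condition is due to \citet{Fo}. For three options, \citet{GOM} compare three sufficient conditions: the condition DC of \citet{Da}, the condition MC of \citet{OMK}, and their own common generalization SC. In simulations with 8 objects they measure the proportion of the data sets with an existing MLE that each condition detects. SC performs much better than the other two, but its proportion drops when ties are frequent.

An exact condition for three options was given later by \citet{GMOM}. Besides connectivity and one tie, it requires a cycle with more wins than ties. It is a graph form of the separation criterion of \citet{AA}; see \citet{SHR} for a recent general treatment of such criteria. These results decide whether a given data set can be evaluated. They do not tell how much data has to be collected.

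The probability of existence has been studied in other settings. \citet{BR} bound it for the Bradley--Terry model with two options. \citet{HXC} include models with ties, but keep the tie parameter fixed and rely on Ford's condition, which needs at least $n$ decisive judgments. \citet{CS} found a phase transition for logistic regression with Gaussian covariates, and \citet{Zh} extended it to Bradley--Terry regression on comparison graphs. We know of no threshold result for an estimated tie parameter.

We therefore ask the following question. \emph{If nearly all judgments are ties, how many comparisons are needed for the MLE to exist uniquely, and is SC still close to the truth?} We determine the threshold, including its constant. It turns out that a vanishing number of decisive judgments per object is enough, and in the extreme case order $\sqrt n$ of them suffice in total. SC needs order $n$.

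In method, the closest work concerns the minimum mean-weight cycle in a complete graph with exponential weights \citep{MW,DSW}. From \citet{DSW} we take the idea of confining the partial sums along a cycle to a strip, and of combining the principal eigenvalue of the strip with moment estimates. Their strip has width $\log n$, and its eigenvalue gives a second-order correction. Our strip can have bounded integer width, so its eigenvalue changes the leading constant in steps. Negative loops in random regular graphs with two edge weights were studied by methods of statistical physics in \citet{MHM}.

Section \ref{model} describes the model. Section \ref{main} states the thresholds. Section \ref{eff} compares them with the sufficient conditions, and Section \ref{sum} is a summary. The proofs are collected in the Appendix.

\section{The investigated model}\label{model}

The objects $1,\dots,n$ have strengths $m_1,\dots,m_n$, and $d>0$ is the tie parameter. As in \citet{GOM}, $\mathbb F$ denotes the set of three times continuously differentiable distribution functions $0<F<1$ whose density $f$ is symmetric and strictly log-concave. We fix $F\in\mathbb F$. When $i$ and $j$ are compared,
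\begin{align}
\Pr(i\text{ is ``better'' than }j)&=F(m_i-m_j-d),\label{win}\\
\Pr(i\text{ and }j\text{ are ``equal''})&=F(d-(m_i-m_j))-F(-d-(m_i-m_j)).\label{tie}
\end{align}
We call these outcomes a \emph{win} of $i$ over $j$ and a \emph{tie}. The likelihood $\mathcal L(m,d)$ is the product of the probabilities of the observed judgments. Let $\MAX$ be the event that $\mathcal L$ has exactly one maximizer subject to $m_1=0$ and $d>0$.

The data consist of $N$ independent comparisons, each made on a uniformly random pair. We let $n\to\infty$, $N\to\infty$ and $d\to\infty$. The true strengths may depend on $n$, but after a common shift they lie in a fixed interval $[0,D]$. We write $u\ll v$ for $u/v\to0$, and $u\asymp v$ if $u/v$ is bounded away from $0$ and $\infty$. ``With high probability'' (w.h.p.) means with probability tending to 1. Put
\[
p=\frac{2}{n^2}\sum_{i,j=1}^nF(m_i-m_j-d).
\]
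Then $p\to0$, and up to a factor $1+O(1/n)$ it is the probability that a comparison is decisive.

Since $\log F$ is concave, the limit $\lambda=\lim_{t\to\infty}f(-t)/F(-t)\in(0,\infty]$ exists. It equals 1 for the logistic distribution and $\infty$ for the Gauss distribution. In all asymptotic statements we assume one of the following situations. Each defines a number $\rho\in[0,1]$.

\medskip\noindent\textbf{Situation I.} All strengths are equal and $F$ is arbitrary. Here $\rho=1$.

\medskip\noindent\textbf{Situation II.} We have $\lambda<\infty$, and the empirical distribution of the strengths converges weakly to a distribution $\mu$. Here
\[
\rho=\Big(\int e^{\lambda t}\,d\mu(t)\int e^{-\lambda t}\,d\mu(t)\Big)^{-1/2}.
\]

\noindent\textbf{Situation III.} We have $\lambda=\infty$, and the empirical distribution of the strengths converges weakly to a distribution that is not a point mass. We also require $\log F(-t-1)/\log F(-t)\to1$ as $t\to\infty$, which holds for the Gauss distribution, and $p\ge n^{-C}$ for some constant $C$. Here $\rho=0$.

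\medskip
We use the notation
\begin{equation}\label{not}
a=\frac{2N}{n},\qquad b=\frac{Np}{n},\qquad x_n=\sqrt{ab}=\frac{N\sqrt{2p}}{n}.
\end{equation}
Thus $a$ is the mean number of comparisons per object, and $b$ is asymptotically the mean number of wins per object. A \emph{chain of length} $r\ge0$ is a sequence of $r+1$ distinct objects, each of which has a win over the next. Define the $n\times n$ matrix $P$ and the numbers $W_r$ by
\[
P_{ij}=\frac an\,F(m_i-m_j-d),\qquad W_r=\sum_{i,j}(P^r)_{ij}.
\]
Then $W_0=n$ and $W_1=nb$, and $W_r$ approximates the expected number of chains of length $r$. We show in Lemma \ref{rates} that
\begin{equation}\label{Wr}
W_r=n\,b^r\,(\rho^2+o(1))^{r-1}\qquad(r\ge1).
\end{equation}
So $\rho$ measures how easily the loser of one decisive comparison becomes the winner of another.

\section{Thresholds for the existence and uniqueness}\label{main}

Let $\mathcal G$ be the following weighted directed graph on the objects. If $i$ has a win over $j$, there is an arc $i\to j$ of weight $+1$. If $i$ and $j$ have a tie, there are arcs $i\to j$ and $j\to i$ of weight $-1$. The arcs of weight $+1$ form the \emph{win graph}. A directed cycle is \emph{positive} if its total weight is positive.

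\begin{condition}\label{EC1} The data contain a tie.\end{condition}
\begin{condition}\label{EC2} The graph $\mathcal G$ contains a positive cycle.\end{condition}
\begin{condition}\label{EC3} The graph $\mathcal G$ is strongly connected.\end{condition}

\begin{theorem}[\citealp{GMOM}]\label{crit}
$\MAX$ holds if and only if EC \ref{EC1}, EC \ref{EC2} and EC \ref{EC3} hold.
\end{theorem}

For completeness, Appendix \ref{appA} contains a short proof.

Now we define the constants of the staircase. For $k\ge2$, let $\varphi_k$ be the unique solution in $(0,\pi/2]$ of
\[
k\varphi+\arcsin(\rho\sin\varphi)=\pi,
\]
and put
\begin{equation}\label{sigma}
\sigma_k=\rho\cos\varphi_k+\sqrt{1-\rho^2\sin^2\varphi_k},\qquad \sigma_\infty=1+\rho .
\end{equation}
In particular, $\sigma_2=1$ and $\sigma_3=\sqrt{1+\rho}$. If $\rho>0$, then $\sigma_k$ increases strictly to $\sigma_\infty$. If $\rho=1$, then $\sigma_k=2\cos\frac{\pi}{k+1}$. If $\rho=0$, then every $\sigma_k$ equals 1.

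We call $N^*$ a \emph{sharp threshold} if, for every $\varepsilon>0$, we have $\Pr(\MAX)\to0$ when $N\le(1-\varepsilon)N^*$ and $\Pr(\MAX)\to1$ when $N\ge(1+\varepsilon)N^*$. Our main result is the following.

\begin{theorem}\label{thr}
Let $k\ge2$ be a fixed integer.
\begin{enumerate}
\item[(a)] If $\rho>0$ and $n^{-2/k}\ll p\ll n^{-2/(k+1)}$, there is a sharp threshold at
\[
N^*=\frac{n}{\sigma_k\sqrt{2p}}.
\]
\item[(b)] If $p=n^{-o(1)}$, or if $\rho=0$ and $p\ge n^{-1+\delta}$ for some $\delta>0$, there is a sharp threshold at
\[
N^*=\max\Big\{\frac{n\log n}{2},\ \frac{n}{(1+\rho)\sqrt{2p}}\Big\}.
\]
\item[(c)] If $\rho>0$ and $p\asymp n^{-2/k}$, there is no sharp threshold. Indeed, $\Pr(\MAX)$ stays bounded away from $0$ and $1$ whenever $x_n\to x\in(1/\sigma_k,1/\sigma_{k-1})$, where $1/\sigma_1=\infty$.
\item[(d)] If $\rho>0$, $p\ll1/n$ and $Np/\sqrt n\to y\in(0,\infty)$, then $\Pr(\MAX)\to1-e^{-\rho^2y^2}$.
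\end{enumerate}
\end{theorem}

\begin{example}
For equal strengths the thresholds do not depend on $F$. The first steps of the staircase and its limit are shown in Table \ref{tab}.
\end{example}

\begin{table}[h]\centering
\caption{Sharp thresholds $N^*=n/(\sigma\sqrt{2p})$ in Situation I}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|}\hline
Probability of a decisive judgment&$\sigma$\\\hline
$n^{-1}\ll p\ll n^{-2/3}$&$1$\\\hline
$n^{-2/3}\ll p\ll n^{-1/2}$&$\sqrt2$\\\hline
$n^{-1/2}\ll p\ll n^{-2/5}$&$(1+\sqrt5)/2$\\\hline
$n^{-2/5}\ll p\ll n^{-1/3}$&$\sqrt3$\\\hline
$p=n^{-o(1)}$, $p\ll(\log n)^{-2}$&$2$\\\hline
\end{tabular}
\end{table}

\begin{example}
Take equally spaced strengths, as in the simulations of \citet{GOM}: $m_i=D(i-1)/(n-1)$ with $D>0$. For the logistic distribution, $\rho=(D/2)/\sinh(D/2)$, so the staircase flattens continuously as $D$ grows. For the Gauss distribution, $\rho=0$ for every $D>0$, and the constant is $\sigma=1$. In the last row of Table \ref{tab}, an arbitrarily small fixed spread of the strengths therefore doubles the threshold of the Gauss model.
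\end{example}

The steps arise because ties can close a chain into a positive cycle only if the chain is long enough. The necessary length is determined by $x_n$, whereas the available length is determined by $p$. The next theorem makes this precise.

\begin{theorem}\label{gen}
Let $\Pi_n$ be the probability of EC \ref{EC2}. Suppose that $x_n\to x\in(0,\infty]$ and that $x\sigma_k\ne1$ for all $2\le k\le\infty$.
\begin{enumerate}
\item[(a)] If $x\sigma_\infty<1$, then $\Pi_n\to0$.
\item[(b)] Let $1<x\sigma_\infty<\infty$, let $k\ge2$ be the smallest integer with $x\sigma_k>1$, and suppose $W_k\to w\in[0,\infty]$. Then $\Pi_n\to0$ if $w=0$, and $\Pi_n\to1$ if $w=\infty$. Otherwise $0<\liminf\Pi_n\le\limsup\Pi_n<1$.
\item[(c)] If $x=\infty$ and $W_2\to w\in[0,\infty]$, then $\Pi_n\to1-e^{-w}$.
\end{enumerate}
If $N\ge(\frac12+\varepsilon)n\log n$ for some $\varepsilon>0$, the same statements hold for $\Pr(\MAX)$.
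\end{theorem}

Theorem \ref{gen} is proved in Appendix \ref{appB}, and Theorem \ref{thr} is deduced from it in Appendix \ref{appC}.

\section{Comparison with the sufficient conditions}\label{eff}

Each of the three sets of conditions in \citet{GOM} requires a tie. Their remaining requirements are as follows.
\begin{itemize}
\item DC: the win graph is strongly connected.
\item MC: some pair has wins in both directions, and the pairs that have a tie or wins in both directions form a connected graph.
\item SC: the win graph has a directed cycle, and $\mathcal G$ is strongly connected.
\end{itemize}
That paper estimates the ratios DC/MAX, MC/MAX and SC/MAX by simulation. When decisive judgments are rare, their limits can be computed.

\begin{theorem}\label{effthm}
Suppose that $N\ge(\frac12+\varepsilon)n\log n$ and $Np/n\to b_0\in[0,\infty)$. Put $\beta=\rho^2b_0$. Then
\[
\Pr(\mathrm{DC})\to0,\qquad \Pr(\mathrm{MC})\to1-e^{-\beta^2/2},\qquad
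\Pr(\mathrm{SC})\to1-\max\{1-\beta,0\}\,e^{\beta}.
\]
If $b_0>0$, then $\Pr(\MAX)\to1$, so these are also the limits of the three ratios.
\end{theorem}

In particular, suppose that $n^{-1+\delta}\le p\ll1/\log n$ and
\[
(1+\varepsilon)\max\Big\{\frac{n\log n}{2},\frac{n}{\sqrt{2p}}\Big\}\le N\ll\frac np .
\]
By Theorems \ref{gen} and \ref{effthm}, the MLE then exists uniquely w.h.p., and SC/MAX tends to $0$. This holds in all three situations.

\citet{GOM} show that SC is not necessary by means of a triangle with two wins and one tie. One might hope to close the gap by adding finitely many such patterns to SC. Near the threshold this is impossible.

\begin{theorem}\label{long}
If $x_n\to x\in(0,\infty)$, there is a $\delta>0$ such that w.h.p.\ every positive cycle contains at least $\delta\log(1/p)$ ties.
\end{theorem}

Both theorems are proved in Appendix \ref{appC}.

\section{Summary}\label{sum}

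We determined how many random comparisons are needed for a unique MLE when decisive judgments are rare. For $\rho>0$ and $1/n\ll p\ll(\log n)^{-2}$, the threshold has order $n/\sqrt p$. Its constant is a step function of $\log p/\log n$, and it depends on the strengths and on $F$ only through $\rho$. Thus the tail of $F$ affects the amount of data needed, although the exact condition for a given data set does not involve $F$. The conditions DC, MC and SC need at least order $n/p$ comparisons, so with frequent ties the exact condition should be checked instead.

Our results concern existence and uniqueness only. Near the threshold most objects have nothing but ties, and we make no claim about the accuracy of the estimate. The exact limit in Theorem \ref{thr}(c), strengths of unbounded range, and models with more than three options remain open.

\begin{thebibliography}{99}

\bibitem[Albert and Anderson(1984)]{AA}
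Albert, A. and Anderson, J.~A. (1984). On the existence of maximum likelihood estimates in logistic regression models. \emph{Biometrika}, 71:1--10.

\bibitem[Bong and Rinaldo(2022)]{BR}
Bong, H. and Rinaldo, A. (2022). Generalized results for the existence and consistency of the MLE in the Bradley--Terry--Luce model. In \emph{International Conference on Machine Learning}, pages 2160--2177.

\bibitem[Bradley and Terry(1952)]{BT}
Bradley, R.~A. and Terry, M.~E. (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika}, 39:324--345.

\bibitem[Cand\`es and Sur(2020)]{CS}
Cand\`es, E.~J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Annals of Statistics}, 48:27--42.

\bibitem[Davidson(1970)]{Da}
Davidson, R.~R. (1970). On extending the Bradley--Terry model to accommodate ties in paired comparison experiments. \emph{Journal of the American Statistical Association}, 65:317--328.

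\bibitem[Ding et~al.(2015)]{DSW}
Ding, J., Sun, N., and Wilson, D.~B. (2015). Supercritical minimum mean-weight cycles. arXiv:1504.00918.

\bibitem[Erd\H{o}s and R\'enyi(1959)]{ER}
Erd\H{o}s, P. and R\'enyi, A. (1959). On random graphs I. \emph{Publicationes Mathematicae Debrecen}, 6:290--297.

\bibitem[Ford(1957)]{Fo}
Ford, L.~R., Jr. (1957). Solution of a ranking problem from binary comparisons. \emph{American Mathematical Monthly}, 64(8P2):28--33.

\bibitem[Glenn and David(1960)]{GD}
Glenn, W.~A. and David, H.~A. (1960). Ties in paired-comparison experiments using a modified Thurstone--Mosteller model. \emph{Biometrics}, 16:86--109.

\bibitem[Gyarmati et~al.(2023)]{GOM}
Gyarmati, L., Orb\'an-Mih\'alyk\'o, \'E., and Mih\'alyk\'o, Cs. (2023). Comparative analysis of the existence and uniqueness conditions of parameter estimation in paired comparison models. arXiv:2306.02737.

\bibitem[Gyarmati et~al.(2025)]{GMOM}
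Gyarmati, L., Mih\'alyk\'o, Cs., Orb\'an-Mih\'alyk\'o, \'E., and Mih\'alyk\'o, A. (2025). Evaluability of paired comparison data in stochastic paired comparison models: Necessary and sufficient condition. Preprint.

\bibitem[Han et~al.(2020)]{HXC}
Han, R., Xu, Y., and Chen, K. (2020). A general pairwise comparison model for extremely sparse networks. arXiv:2002.08853.

\bibitem[Harris(1960)]{Ha}
Harris, T.~E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56:13--20.

\bibitem[Mathieu and Wilson(2012)]{MW}
Mathieu, C. and Wilson, D.~B. (2012). The min mean-weight cycle in a random network. arXiv:1201.3955.

\bibitem[Melchert et~al.(2011)]{MHM}
Melchert, O., Hartmann, A.~K., and M\'ezard, M. (2011). Mean-field behavior of the negative-weight percolation model on random regular graphs. \emph{Physical Review E}, 84:041106.

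\bibitem[Orb\'an-Mih\'alyk\'o et~al.(2019)]{OMK}
Orb\'an-Mih\'alyk\'o, \'E., Mih\'alyk\'o, Cs., and Koltay, L. (2019). Incomplete paired comparisons in case of multiple choice and general log-concave probability density functions. \emph{Central European Journal of Operations Research}, 27:515--532.

\bibitem[Rao and Kupper(1967)]{RK}
Rao, P.~V. and Kupper, L.~L. (1967). Ties in paired-comparison experiments: A generalization of the Bradley--Terry model. \emph{Journal of the American Statistical Association}, 62:194--204.

\bibitem[Sablica et~al.(2026)]{SHR}
Sablica, L., Hornik, K., and Rusch, T. (2026). The geometry of existence and uniqueness of maximum likelihood estimation in categorical response models. arXiv:2610.08100.

\bibitem[Thurstone(1927)]{Th}
Thurstone, L.~L. (1927). A law of comparative judgment. \emph{Psychological Review}, 34:273--286.

\bibitem[Zhang(2026)]{Zh}
Zhang, Y. (2026). Interpolation and separability thresholds of Bradley--Terry regression on comparison graphs. arXiv:2612.03258.

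\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{crit}}\label{appA}

\emph{Necessity.} If one of the conditions fails, we can change any parameter vector, other than by a common shift of the strengths, without decreasing any factor of $\mathcal L$. This excludes a unique maximizer.

If there is no tie, decrease $d$. If $\mathcal G$ is not strongly connected, some nonempty proper set of objects is entered by no arc; add 1 to all strengths in this set. If there is no positive cycle, the maximal weight $H(j)$ of a directed walk ending at $j$ is finite. It satisfies $H(j)\ge H(i)+1$ for a win $i\to j$, and $|H(i)-H(j)|\le1$ for a tie. In this case replace $(m,d)$ by $(m-H,d+1)$.

\emph{Existence.} Consider a nonempty set $\{\mathcal L\ge\ell\}$ with $\ell>0$ and $m_1=0$. On this set every factor of $\mathcal L$ is at least $\ell$. The probability \eqref{tie} is at most $2df(0)$, so EC \ref{EC1} bounds $d$ away from 0. It is also at most $F(d-|m_i-m_j|)$. Together with \eqref{win}, this gives a constant $K>0$ such that $m_i-m_j\ge sd-K$ for every arc $i\to j$ of weight $s=\pm1$. Summing along a positive cycle gives $d\le nK$. Then EC \ref{EC3} bounds all the $m_i$. So the set is compact and the maximum is attained.

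\emph{Uniqueness.} Let $u<v$ and $Z=F(v)-F(u)$. As $f'/f$ is strictly decreasing,
\[
\frac{f'(v)}{f(v)}Z<f(v)-f(u)<\frac{f'(u)}{f(u)}Z.
\]
Hence both diagonal entries of the Hessian of $\log Z$ are less than $-f(u)f(v)/Z^2$, while the off-diagonal entry is $f(u)f(v)/Z^2$. Thus $\log Z$ is strictly concave in $(u,v)$. The left inequality with $u=-\infty$ shows that $\log F$ is strictly concave.

Two maximizers must therefore give the same arguments of $F$ in every factor. A tie then shows that they have the same $d$, and connectivity shows that they have the same strengths. \qed

\section{Proof of Theorem \ref{gen}}\label{appB}

The proof has seven steps. Steps (ST1)--(ST3) are preparations, (ST4) and (ST5) give the upper bounds on $\Pi_n$, and (ST6) and (ST7) give the lower bounds.

\bigskip\noindent\textbf{(ST1) Independent arcs.}
The events EC \ref{EC1}--\ref{EC3}, DC, MC and SC are preserved when judgments are added. So is the existence of a positive cycle with few ties and, by Theorem \ref{crit}, so is $\MAX$. A sample of size $N$ can be placed w.h.p.\ between two samples of Poisson sizes with means $N\pm N^{2/3}$. Our hypotheses are unaffected if $N$ is multiplied by $1+o(1)$, except that $\varepsilon$ may have to be decreased.

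We may therefore assume from now on that the pairs receive independent Poisson numbers of comparisons with mean $a/n$. Then the numbers of wins and ties of all pairs are mutually independent. The number of wins of $i$ over $j$ has mean $P_{ij}$. The number of ties of a pair has mean at most $a/n$ and, uniformly, at least $(1-o(1))a/n$.

By \citet{ER}, if $a\ge(1+\varepsilon)\log n$, then w.h.p.\ the ties alone connect all objects. This proves the last sentence of the theorem. If $a\le(1-\varepsilon)\log n$, then w.h.p.\ some object is not compared at all, and $\MAX$ fails.

\bigskip\noindent\textbf{(ST2) Chains.}
Put $R=\max P_{ij}/\min P_{ij}$. The mean entry of $P$ is $b/n$, so
\begin{equation}\label{Pbd}
\frac{b}{nR}\le P_{ij}\le\frac{bR}{n},\qquad W_2\ge\frac{nb^2}{R^2}.
\end{equation}

\begin{lemma}\label{rates}
We have $R=p^{-o(1)}$ and $R=n^{o(1)}$. Moreover, \eqref{Wr} holds, and
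\begin{equation}\label{tr}
\operatorname{tr}P^r=\big((\rho^2+o(1))\,b\big)^r\qquad(r\ge2).
\end{equation}
In both formulas the term $o(1)$ is uniform in $r$.
\end{lemma}

\begin{proof}
In Situations I and II, $R$ is bounded. In Situation III, $R\le F(D-d)/F(-D-d)$, and $p/2$ lies between these two values of $F$. Their logarithms are asymptotically equal, so $\log R=o(\log(1/p))=o(\log n)$.

We claim that, uniformly in $i$ and $l$,
\begin{equation}\label{dec}
(P^2)_{il}=\frac{\rho^2+o(1)}{n}\Big(\sum_jP_{ij}\Big)\Big(\sum_jP_{jl}\Big).
\end{equation}
This is trivial in Situation I. In Situation II, integrating $(\log F)'$ gives
\begin{equation}\label{rankone}
P_{ij}=(1+o(1))\,\frac an\,F(-d)\,e^{\lambda(m_i-m_j)}
\end{equation}
uniformly, and \eqref{dec} follows by substitution.

In Situation III there are $t_0$ and $\delta>0$ such that, for large $n$, at least $\delta n$ strengths are below $t_0-\delta$ and at least $\delta n$ are above $t_0+\delta$. On $(-\infty,D-d]$ we have $(\log F)'\ge\Lambda$, where $\Lambda=(\log F)'(D-d)\to\infty$. Put $\eta=e^{-\Lambda\delta}/\delta$, so that $\eta\to0$.

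If $m_j\ge t_0$, then $P_{ij'}\ge e^{\Lambda\delta}P_{ij}$ for at least $\delta n$ indices $j'$. Hence $P_{ij}\le\frac\eta n\sum_{j'}P_{ij'}$. If $m_j<t_0$, then in the same way $P_{jl}\le\frac\eta n\sum_{j'}P_{j'l}$. Summing $P_{ij}P_{jl}$ over the two classes of $j$ gives \eqref{dec}, with a numerator of at most $2\eta$.

For $r\ge2$, \eqref{dec} implies $W_r=(\rho^2+o(1))\,b\,W_{r-1}$ and $\operatorname{tr}P^r=(\rho^2+o(1))W_r/n$. These give \eqref{Wr} and \eqref{tr}.
\end{proof}

If $\rho^2b\to0$ and $b$ is bounded, then \eqref{tr} yields
\begin{equation}\label{nowin}
\mathrm E(\text{number of directed cycles in the win graph})\le\sum_{r\ge2}\operatorname{tr}P^r\to0.
\end{equation}
If $0<x<\infty$, then $b=x_n\sqrt{p/2}$. In this case $bR\to0$ and $a\asymp1/b\to\infty$, and \eqref{nowin} applies.

A \emph{block} of length $r$ is a chain of length $r$ whose objects meet no other arc of the win graph. A block of length 0 is thus an object with no decisive judgment. Distinct blocks are disjoint. Let $n_r$ be the number of blocks of length $r$.

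\begin{lemma}\label{blocks}
Suppose $bR\to0$, and fix $r$. If $W_r\to\infty$, then $n_r/W_r\to1$ in probability. If $W_r\to w<\infty$, then $n_r$ converges in distribution to a Poisson variable with mean $w$.
\end{lemma}

\begin{proof}
Fix $t$, and list $t(r+1)$ distinct objects as $t$ prospective chains. By \eqref{Pbd}, the expected number of wins involving these objects is $O(bR)=o(1)$. So they form $t$ blocks with probability $(1+o(1))\prod P_{ij}$, where the product runs over the $tr$ required arcs.

The sum of these products over all lists, repetitions allowed, is $W_r^t$. Lists with a repetition form a fraction $O(1/n)$ of all lists, and any two products differ by a factor of at most $R^{tr}=n^{o(1)}$. Hence the $t$-th factorial moment of $n_r$ is $(1+o(1))W_r^t$. Chebyshev's inequality and the method of moments finish the proof.
\end{proof}

\noindent\textbf{(ST3) The eigenvalue of a strip.}
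For $0<x<\infty$, let $T_h(x)$ be the $h\times h$ matrix with entries
\[
T(i,j)=\begin{cases}x^2(\rho x)^{2(j-i)},&j\ge i,\\ 1,&j=i-1,\\ 0,&j<i-1,\end{cases}
\]
where $0^0=1$. A chain of length $r$ followed by a tie changes the accumulated weight from $i$ to $j=i+r-1$. By \eqref{Wr}, if $x_n\to x$, then
\begin{equation}\label{conv}
a^{j-i}\cdot\frac an\,W_{j-i+1}\to T(i,j)\qquad(j\ge i-1).
\end{equation}

\begin{lemma}\label{eig}
For $k\ge2$, the spectral radius of $T_{k-1}(x)$ is less than $1$ if $x\sigma_k<1$, and greater than $1$ if $x\sigma_k>1$.
\end{lemma}

\begin{proof}
For $\rho=0$ the matrix is triangular with diagonal $x^2$, and the claim is clear.

Let $\rho>0$. The entries are nonnegative and nondecreasing in $x$, and the diagonal is $x^2$. So the spectral radius is strictly increasing in $x$. It suffices to find a positive vector fixed by $T_{k-1}(x)$ for $x=1/\sigma_k$.

Put $\varphi=\varphi_k$, $\psi=\arcsin(\rho\sin\varphi)$, $z=\rho^2x^2$ and $\zeta=e^{\mathrm i\varphi}/(\rho x)$. By \eqref{sigma}, $xe^{\mathrm i\psi}+\rho xe^{-\mathrm i\varphi}=1$. Therefore $1-1/\zeta=xe^{\mathrm i\psi}$ and $1-z\zeta=xe^{-\mathrm i\psi}$. For $1\le l\le k-1$, summing a geometric series gives
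\[
\zeta^{l-1}+x^2\sum_{j=l}^{k-1}z^{j-l}\zeta^j
=\zeta^{l-1}+xe^{\mathrm i\psi}\big(\zeta^l-z^{k-l}\zeta^k\big)
=\zeta^l-xz^{k-l}e^{\mathrm i\psi}\zeta^k .
\]
The last term is real, since $k\varphi+\psi=\pi$. Take imaginary parts and put $u_l=\operatorname{Im}\zeta^l$. Then $u_0=0$, and $(u_1,\dots,u_{k-1})$ is a positive fixed vector.
\end{proof}

\noindent\textbf{(ST4) Proof of part (a).}
A cycle with $t\ge1$ ties is a cyclic sequence of $t$ chains joined by ties. If the chains have lengths $r_1,\dots,r_t\ge0$, the weight of the cycle is $\sum(r_i-1)$. A positive cycle uses no tie twice. So the expected number of positive cycles with these lengths is at most $\prod_i\frac anW_{r_i}$.

Let $0<\eta\le a$. For a positive cycle, $(\eta/a)\prod_i(a/\eta)^{r_i-1}\ge1$. Inserting this factor and summing over all lengths, we get
\begin{equation}\label{first}
\mathrm E(\text{number of positive cycles with $t$ ties})\le\frac\eta a\,g_n^t,\qquad
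g_n=\sum_{r\ge0}\frac anW_r\Big(\frac a\eta\Big)^{r-1}.
\end{equation}
For fixed $\eta>\rho^2x^2$, Lemma \ref{rates} gives
\begin{equation}\label{glim}
g_n\to\eta+\frac{x^2}{1-\rho^2x^2/\eta}.
\end{equation}
If $x(1+\rho)<1$, choose $\rho'>\rho$ with $x(1+\rho')<1$, and take $\eta=\rho'x$. The limit in \eqref{glim} is then at most $\rho'x+x^2/(1-\rho'x)<1$. So the sum of \eqref{first} over $t$ is $O(1/a)$. Cycles without ties are excluded by \eqref{nowin}. This proves (a).

\bigskip\noindent\textbf{(ST5) Upper bounds in parts (b) and (c).}
We use the inequality of \citet{Ha}: decreasing events of independent random variables are positively correlated. Suppose that every positive cycle contains a member of a fixed family of subgraphs, called witnesses. Suppose also that the probabilities of the single witnesses tend to 0 uniformly and have sum $\Sigma$. Then
\begin{equation}\label{harris}
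1-\Pi_n\ge\exp(-(1+o(1))\Sigma).
\end{equation}
Each witness below contains a win, so the uniformity follows from \eqref{Pbd}.

In part (c) we may assume $w<\infty$. A positive cycle contains two consecutive wins. With these pairs as witnesses, $\Sigma\le W_2$, so $\limsup\Pi_n\le1-e^{-w}$.

In part (b), take as witnesses first the cycles without ties. They contribute $o(1)$ by \eqref{nowin}. For a positive cycle with $t\ge1$ ties, put $s_j=\sum_{i\le j}(r_i-1)$. Restarting the cycle after the last index at which $s_0,\dots,s_{t-1}$ is minimal, we may assume that $s_1,\dots,s_t\ge1$. There are two cases.
\begin{enumerate}
\item[(i)] All $s_j\le k-2$. The witness is the cycle itself.
\item[(ii)] There is a first $j$ with $s_j\ge k-1$. Shorten the $j$-th chain so that $s_j=k-1$. The witness is the path formed by the first $j$ chains and the $j-1$ ties between them.
\end{enumerate}
For $k=2$, only case (ii) with $j=1$ occurs, and $\Sigma\le W_2+o(1)$.

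Let $k\ge3$. Then $\rho>0$ and $x\sigma_{k-1}<1$. Let $M^+$ be the $(k-2)\times(k-2)$ matrix with entries $\frac anW_{j-i+1}$ for $j\ge i-1$, and 0 otherwise. By \eqref{conv} and Lemma \ref{eig}, the matrix $(a^{j-i}M^+(i,j))$ converges to a matrix of spectral radius less than 1. Hence $U=\sum_{t\ge0}(M^+)^t$ satisfies $U(i,j)=O(a^{i-j})$.

Since $W_r=O(na^{-r})$ for fixed $r$, the witnesses of type (i) contribute at most
\[
\sum_{i,j=1}^{k-2}\frac anW_{i+1}\,U(i,j)=O(1/a).
\]
Those of type (ii) contribute at most
\[
W_k+\sum_{i,j=1}^{k-2}W_{i+1}\,U(i,j)\,\frac anW_{k-j}=O(na^{-k})=O(W_k).
\]
Thus $\Sigma=O(W_k)+o(1)$ for every $k\ge2$. By \eqref{harris}, $\Pi_n\to0$ if $w=0$, and $\limsup\Pi_n<1$ if $w<\infty$.

\bigskip\noindent\textbf{(ST6) Closing a chain into a positive cycle.}
In this step the wins are fixed and only the ties are random.

\begin{lemma}\label{close}
Fix $k\ge2$ and $0<\gamma<1$, and put $h=k-1$. Suppose that $n_k\ge1$ and $n_r\ge n^\gamma$ for $0\le r\le h$, and that the pairs are tied independently with probabilities at least $q\ge1/n$. Let $M$ be the $h\times h$ matrix with entries $qn_{j-i+1}$ for $j\ge i-1$, and $0$ otherwise. Assume that $Mv=\theta v$, where
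\[
\theta\to\theta_0\in(1,\infty),\qquad 0<v_1\le\dots\le v_h,\qquad qv_h/v_1\le n^{-\gamma}.
\]
Assume also that the stochastic matrix $Q(i,j)=M(i,j)v_j/(\theta v_i)$ has $Q(1,1)\ge\gamma$ and $Q(i,i-1)\ge\gamma$ for $2\le i\le h$. Then a positive cycle exists with probability at least
\[
\Big(1+\frac{\kappa(\theta_0)}{\gamma^{h-1}n_k}\Big)^{-1}-o(1),\qquad\text{where}\quad
\kappa(\theta)=\Big(\frac{\theta}{\theta-1}\Big)^2-1 .
\]
\end{lemma}

\begin{proof}
After deleting ties at random, we may assume that every pair is tied with probability exactly $q$. We apply the second moment method to a weighted family of candidate cycles.

\emph{The candidates.} Let $L=\lceil\log^2n\rceil$. Independently of the ties, generate blocks $B_0,\dots,B_L$ and states $s_0,\dots,s_L\in\{1,\dots,h\}$ as follows. Choose $B_0$ uniformly among the blocks of length $k$, and put $s_0=h$. Suppose that $s_{t-1}=i$. A block of length $r$ is admissible if $j=i+r-1$ lies in $\{1,\dots,h\}$. Choose it as $B_t$ with probability $qv_j/(\theta v_i)$, and put $s_t=j$.

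These probabilities add up to 1 because $Mv=\theta v$. The states form a Markov chain with transition matrix $Q$. Admissible blocks have length at most $h$, so only $B_0$ has length $k$.

Let $\mathcal E$ be the event that $s_L=1$ and the blocks are distinct. From any state, the chain is in state 1 after $h-1$ steps with probability at least $\gamma^{h-1}$. Given the states, the blocks are independent and uniform among those of the required lengths. Therefore
\begin{equation}\label{E}
\Pr(\mathcal E)\ge\gamma^{h-1}-L^2n^{-\gamma}=\gamma^{h-1}-o(1).
\end{equation}

Let $\nu$ be the law of $\omega=(B_0,\dots,B_L)$ given $\mathcal E$. The \emph{links} of $\omega$ are the $L+1$ pairs that join the last object of a block to the first object of the cyclically next block. Denote their set by $E(\omega)$. If all links are tied, we obtain a directed cycle of weight $(k-1)+(s_L-s_0)=1$. Put
\[
Z=\sum_\omega\nu(\omega)\,q^{-(L+1)}\,\mathbf 1\{\text{all links of $\omega$ are tied}\}.
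\]
Then $\mathrm EZ=1$, and
\begin{equation}\label{second}
\mathrm EZ^2=\sum_{\omega,\omega'}\nu(\omega)\nu(\omega')\,q^{-|E(\omega)\cap E(\omega')|}
\le1+\frac1{\Pr(\mathcal E)}\max_\omega\sum_{\emptyset\ne S\subseteq E(\omega)}q^{-|S|}\pi(S).
\end{equation}
Here $\pi(S)$ is the probability that the unconditioned procedure satisfies $\mathcal E$ and produces a sequence $\omega'$ with $S\subseteq E(\omega')$.

\emph{The overlaps.} Given the past, with current state $i$, the probability that the next $u$ steps produce prescribed blocks is either 0 or
\begin{equation}\label{tele}
(q/\theta)^u\,v_j/v_i,
\end{equation}
where $j$ is the resulting state.

Fix $\omega$ and a proper subset $S$ of $E(\omega)$. Split $S$ into maximal segments of consecutive links. Different segments involve disjoint sets of blocks. If $S\subseteq E(\omega')$, the blocks of each segment occur consecutively in $\omega'$, in the same or in the opposite order.

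Suppose that a segment contains $B_0$, and has $u$ links after it and $u'$ links before it. Then $\omega'$ must start with $B_0$, which has probability $1/n_k$. The first and last objects of $B_0$ differ, so the order cannot be reversed. Thus the first $u$ and the last $u'$ steps of $\omega'$ are prescribed. The former start in state $h$ and the latter end in state 1. As $v$ is nondecreasing, \eqref{tele} bounds their conditional probabilities by $(q/\theta)^u$ and $(q/\theta)^{u'}$.

Any other segment, with $l$ links, has at most $2L$ choices of position and direction in $\omega'$. Each choice prescribes $l+1$ steps, which have conditional probability at most $(q/\theta)^{l+1}v_h/v_1$.

On $\mathcal E$ the segments occupy disjoint positions, so these bounds multiply by successive conditioning. Consequently, $q^{-|S|}\pi(S)$ is at most a product over the segments of $S$. The segment through $B_0$, if there is one, gives the factor $\theta^{-u-u'}/n_k$. Every other segment gives the factor $2Ln^{-\gamma}\theta^{-l}$.

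The first factor, summed over $(u,u')\ne(0,0)$, is at most $\kappa(\theta)/n_k$. The second, summed over the at most $L$ starting points in $\omega$ and over $l\ge1$, is at most $\xi=2L^2n^{-\gamma}/(\theta-1)=o(1)$. So the nonempty proper subsets $S$ contribute at most
\[
\Big(1+\frac{\kappa(\theta)}{n_k}\Big)e^{\xi}-1
\]
to the last sum in \eqref{second}.

Finally, $S=E(\omega)$ forces $\omega'=\omega$, and it contributes at most $1/(q\theta^L)=o(1)$. With \eqref{E} we obtain
\[
\mathrm EZ^2\le1+\frac{\kappa(\theta_0)}{\gamma^{h-1}n_k}+o(1).
\]
The inequality $\Pr(Z>0)\ge(\mathrm EZ)^2/\mathrm EZ^2$ completes the proof.
\end{proof}

\noindent\textbf{(ST7) Lower bounds in parts (b) and (c).}
We first reveal the wins, and then apply Lemma \ref{close} to the ties.

\emph{Part (b).} Let $w>0$. Since $W_k=O(na^{-k})$, we have $a=O(n^{1/k})$. So we can take $q=(1-o(1))a/n$. Either $\rho>0$ or $k=2$. In both cases $W_r\asymp na^{-r}$ for $r\le h$, and this is at least a constant times $n^{1/k}$. By Lemma \ref{blocks}, w.h.p.\ $n_r=(1+o(1))W_r$ for all $r\le h$.

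On this event, \eqref{conv} shows that the matrix $(a^{j-i}M(i,j))$ converges to $T_h(x)$. The limit is irreducible, and by Lemma \ref{eig} its Perron eigenvalue $\theta_0$ exceeds 1. Hence the Perron eigenvalue $\theta$ of $(a^{j-i}M(i,j))$ tends to $\theta_0$, and its normalized Perron vector $u$ tends to a positive vector.

Put $v_i=a^iu_i$. Then $Mv=\theta v$, and $v$ is increasing for large $n$, because $a\to\infty$. Moreover,
\[
qv_h/v_1=O(a^{k-1}/n)=O(n^{-1/k}).
\]
The entries $Q(1,1)$ and $Q(i,i-1)$ have positive limits. So Lemma \ref{close} applies with a sufficiently small constant $\gamma$.

If $w=\infty$, then $n_k\to\infty$ in probability, and $\Pi_n\to1$. If $0<w<\infty$, then $\Pr(n_k\ge1)\to1-e^{-w}$, and $\liminf\Pi_n>0$.

\emph{Part (c).} Let $w>0$, and fix $\theta>1$ and $0<w'<w$. For large $n$,
\[
ab\ge4\theta\qquad\text{and}\qquad W_2\ge w'.
\]
Decrease $a$ until one of these inequalities becomes an equality. This does not increase $\Pi_n$. Now either $b^2=2\theta p$ or, by \eqref{Pbd}, $b\le R\sqrt{w'/n}$. In both cases $bR\to0$.

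For large $n$ we have $W_2\le2nb^2$, so $nb\ge\sqrt{w'n/2}$. By Lemma \ref{blocks}, w.h.p.\ $n_0\ge n/2$ and $n_1\ge nb/2$. The same lemma, applied along subsequences, gives $\Pr(n_2\ge1)\ge1-e^{-w'}-o(1)$.

For large $n$, every pair is tied with probability at least $\frac12\min\{1,a/n\}$, which is at least $2\theta/(nb)\ge\theta/n_1$. Apply Lemma \ref{close} with $k=2$, $q=\theta/n_1$ and $\gamma=1/3$. Since $(1+\kappa(\theta))^{-1}=(1-1/\theta)^2$, we get
\[
\liminf\Pi_n\ge(1-e^{-w'})(1-1/\theta)^2 .
\]
Letting $\theta\to\infty$ and $w'\to w$ proves (c). \qed

\section{Proofs of Theorems \ref{thr}, \ref{effthm} and \ref{long}}\label{appC}

\begin{proof}[Proof of Theorem \ref{thr}]
If $\rho>0$ and $x_n\to x\in(0,\infty)$, then \eqref{Wr} gives $W_r\asymp np^{r/2}$ for every fixed $r$. In (a), (c) and (d) the values of $N$ considered below satisfy $N\gg n\log n$, so Theorem \ref{gen} applies to $\MAX$.

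(a) Here $W_k\to\infty$ and $W_{k+1}\to0$. For $x$ slightly above $1/\sigma_k$, the integer in Theorem \ref{gen}(b) is $k$, so $\Pr(\MAX)\to1$. For $x$ slightly below $1/\sigma_k$, it is $k+1$, so $\Pr(\MAX)\to0$. Monotonicity in $N$ gives the claim.

(b) Let $x_n\to x\in(0,\infty)$. If $\rho>0$, then $W_r\to\infty$ for all fixed $r$. If $\rho=0$, only $W_2$ is relevant, and $W_2\ge np^{1+o(1)}\to\infty$ by \eqref{Pbd}. By Theorem \ref{gen} and monotonicity, EC \ref{EC2} has a sharp threshold at $x_n=1/(1+\rho)$. By (ST1), EC \ref{EC1} and EC \ref{EC3} together have a sharp threshold at $N=\frac12n\log n$. The threshold of $\MAX$ is the larger of the two.

(c) Here $W_k\asymp1$. Apply Theorem \ref{gen}(b) along subsequences on which $W_k$ converges.

(d) Here $x_n^2=2(Np)^2/(n^2p)\to\infty$ and $W_2\to\rho^2y^2$. Apply Theorem \ref{gen}(c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{effthm}]
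W.h.p.\ the ties connect all objects. On this event, SC holds exactly when the win graph has a directed cycle, and MC holds exactly when it has one of length 2. DC also requires a directed cycle. So if $\beta=0$, all three probabilities tend to 0 by \eqref{nowin}.

Let $\beta>0$. Then we are in Situation I or II, and $aF(-d)\to\beta$. In Situation II this follows by summing \eqref{rankone}. The exponential factors in \eqref{rankone} cancel around a cycle. Hence, in both situations, a given directed cycle of fixed length $r$ lies in the win graph with probability $(1+o(1))(\beta/n)^r$.

All $P_{ij}$ are $O(1/n)$, and a connected union of two or more distinct directed cycles has more arcs than vertices. So only disjoint cycles contribute to the limits of the joint factorial moments. Therefore the numbers of cycles of lengths $r=2,3,\dots$ converge to independent Poisson variables with means $\beta^r/r$.

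The case $r=2$ gives the limit for MC. If $\beta\ge1$, the means have infinite sum, and $\Pr(\mathrm{SC})\to1$. If $\beta<1$, then \eqref{tr} bounds the expected number of long cycles by the tail of a geometric series. So the probability of having no cycle tends to
\[
\exp\Big(-\sum_{r\ge2}\frac{\beta^r}{r}\Big)=(1-\beta)e^\beta .
\]

DC requires every object to have a win. These $n$ events are independent, and each has probability at most $1-e^{-bR}$, where $bR$ is bounded. Hence $\Pr(\mathrm{DC})\to0$.

Finally, if $b_0>0$, then $x_n^2=2b^2/p\to\infty$, and $W_2\to\infty$ by \eqref{Pbd}. Theorem \ref{gen}(c) gives $\Pr(\MAX)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{long}]
Take $\eta=1+x^2$ in \eqref{first}. By \eqref{glim}, $g_n\le g$ for some constant $g>1$ and all large $n$. The expected number of positive cycles with between 1 and $\delta\log(1/p)$ ties is therefore $O(a^{-1}p^{-\delta\log g})$. Since $a\asymp p^{-1/2}$, this tends to 0 when $\delta\log g<1/2$. Cycles without ties are excluded by \eqref{nowin}.
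\end{proof}

\end{document}
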